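# Federation Removes Hidden Confounding under a Low-Rank Adaptive Kernel: The Exact Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive kernel model of Vo et al. (2022) couples observational sources that share the law of a latent confounder. Its causal conclusions rest on recovering that confounder from proxies. We show that a low-rank coupling can replace the proxies. We keep the model's logistic treatment assignment and Gaussian noise, and allow any confounder and any bounded mechanisms. We assume that the transfer coefficients are inner products of unknown unit vectors that fill an open region of a sphere of fixed dimension, and that covariate means distinguish these vectors. Each of the $m$ sources holds $n\ge\log^4N$ records, where $N=mn$.

For nonnegative transfer coefficients, the minimax error of the global average treatment effect is then $N^{-\alpha/2+o(1)}$. We determine $\alpha\in(0,1)$ exactly; for a spherical cap it is a planar harmonic measure. Each source's conditional effect has the same exponent, plus an unavoidable term of order $n^{-1/2}$, up to a logarithm. One round of locally differentially private communication attains these rates without knowledge of the coefficients, their rank, or the region.

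## 1 Introduction

*If every hospital's records are confounded, can a network of hospitals still learn what a treatment does? How many patients does it need? Must the hospitals know how they resemble one another, or disclose their records?*

Vo et al. (2022) approach these questions with CausalRFF. Its sources share the law of a latent confounder, and learned transfer coefficients tie their structural equations together. Identification is assumed to come from proxies. The minimax lower bounds concern feature weights, and no upper bound is given for a causal effect. It is therefore unclear whether federation can do anything about confounding bias.

We answer this for transfer matrices of fixed rank, under assumptions (A1)–(A5) below. Our contributions are as follows:

- We show that the effect and the confounding bias have opposite parity as functions of a source's position in the federation. This separates them even when the covariates are independent of the confounder.
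- We determine the minimax exponent for average and conditional effects. It is a critical level of an extremal function from pluripotential theory. It cannot decrease when the region occupied by the sources grows, and identical sources give no identification at all.
- We attain the exponent with a one-round, locally private algorithm. The matching lower bound allows pooled raw data and known transfer coefficients. Both bounds also cover misspecification in total variation.

## 2 Related Work

**On causal inference:** Louizos et al. (2017) fit a latent confounder variationally, and Rissanen and Marttinen (2021) show how this can fail. Proxy methods obtain identification from rank or completeness conditions, with two proxies (Kuroki and Pearl, 2014; Miao et al., 2018) or a known error mechanism (Vollmer et al., 2026). We require no dependence between covariates and confounder.

**On federated learning:** Xiong et al. (2021) federate effect estimates under observed confounding. Shi et al. (2026) use low-rank structure to combine function-valued estimates across studies. Low-rank task kernels are standard in multi-task learning (Bonilla et al., 2008). Here low rank is used to remove a bias that is present in every source.

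**On random coefficients and extrapolation:** If the unit vectors were observed, our model would be a random coefficients selection model, and this is the closest earlier work. Gautier and Hoderlein (2015) identify treatment effects in such a model from observed instruments, including instruments of limited range. Fox et al. (2012) and Gaillac and Gautier (2021) identify coefficient laws through analyticity. Gautier and Kitamura (2013) use parity and spherical harmonics for binary choice, and we borrow both tools. Gaillac and Gautier (2020) obtain minimax rates for the coefficient density in the linear model. These works observe the regressors and do not give minimax rates for treatment effects.

Power laws in noisy analytic continuation are well known (Demanet and Townsend, 2019; Trefethen, 2020). So is the role of critical levels in approximation on disconnected planar sets (Fuchs, 1978). We prove corresponding statements for parity separation in several variables and realize the extremal functions by confounders.

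## 3 The Proposed Model

This section gives the problem, the structural equations and the assumptions.

### 3.1 Problem Description

**Problem setting & notations.** Source $s\in\{1,\dots,m\}$ holds $n$ records $(X,W,Y)\in\mathbb R^{d_x}\times\{0,1\}\times\mathbb R$, and $N=mn$. In CausalRFF, mechanism $c$ of source $s$ is
$$f_c^s(z)=\sum_v\lambda^{s,v}(\theta_c^v)^\top\phi(z),\qquad\lambda^{s,s}=1.$$
We take the matrix $(\lambda^{s,v})$ to be positive semidefinite, as befits a kernel, and of fixed rank $r\ge2$. Then $\lambda^{s,v}=u_s^\top u_v$ for *loadings* $u_s$ in the unit sphere $\mathbb S\subset\mathbb R^r$. Hence $f_c^s(z)=u_s^\top G_c(z)$, where $G_c=\sum_vu_v(\theta_c^v)^\top\phi$. We keep this form and let $G_c$ be any bounded measurable function.

**Causal effects of interest.** For a source with loading $u$, the conditional and average treatment effects (CATE and ATE) are
$$\tau(u,x)=\mathbb E_u[Y(1)-Y(0)\mid X=x],\qquad\tau(u)=\mathbb E_u[Y(1)-Y(0)].$$
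The global ATE is $\bar\tau=m^{-1}\sum_s\tau(u_s)$. We measure CATE error in the $L^2$ norm $\|\cdot\|_u$ of the model's covariate law at $u$. This is the root PEHE.

### 3.2 The Structural Equations

Let $G=(G_x,G_w,G_0,G_1)$ be a function of the confounder $Z$, with $G_x\in\mathbb R^{d_x\times r}$ and $G_w,G_0,G_1\in\mathbb R^r$. With $\varphi$ the logistic function,
$$X=G_xu+\epsilon_x,\qquad W=\mathbf 1[\varphi(u^\top G_w)>\epsilon_w],\qquad Y(j)=u^\top G_j+\epsilon_y,\qquad Y=Y(W).\tag{1}$$
Here $\epsilon_x,\epsilon_y$ are standard normal and $\epsilon_w$ is uniform on $[0,1]$. The three noises and $Z$ are independent. Write $P_{G,u}$ for the law of $(X,W,Y)$.

### 3.3 Assumptions

Fix $r$, $d_x$, $L>0$, $A\ge1$, $c_0>0$, and a nonempty open set $U\subset\mathbb S$ with Lipschitz boundary.

- **(A1)** *Shared latent law.* All records are independent. Those of source $s$ have a common law within total variation $\eta\in[0,1]$ of $P_{G,u_s}$. The law of $G$ does not depend on $s$.
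- **(A2)** *Bounded mechanisms.* $|G_w|\le L$, and $\|G_x\|,|G_0|,|G_1|\le A$.
- **(A3)** *Distinguishable sources.* $M=\mathbb EG_x$ satisfies $|Mu|\ge1/A$ on $\mathbb S$.
- **(A4)** *Diverse sources.* All $u_s$ lie in $\overline U$. Each geodesic ball in $U$ of radius $\rho\in[(\log N\log\log N)^{-1},1]$ contains at least $c_0m\rho^{r-1}$ of them.
- **(A5)** *Source size.* $n\ge\log^4N$.

The model is exact when $\eta=0$. For $\eta>0$ the targets remain those of (1). We put
$$\delta=N^{-1/2}+\eta.$$

Assumption (A3) holds for a constant $G_x$ of full column rank, and then $X$ is independent of $Z$. By a Chernoff bound over a net, (A4) holds for some $c_0$ with probability tending to one if the loadings are i.i.d. on $U$ with density bounded below and $m\ge\log^rN$.

Constants $c,C$ and the $o(1)$ terms may depend on the fixed quantities and the privacy level. They do not depend on $G$, the loadings, $\eta$, or the split of $N$ into $m$ and $n$.

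## 4 An Adaptive Federated Deconfounding Algorithm

We first explain how the effect is separated from the bias. We then give the algorithm and its minimax bounds. All proofs are in the Appendix.

### 4.1 Separating the Effect from the Confounding

Let $H_\gamma$, $\gamma\in\mathbb N^{d_x}$, be the orthonormal Hermite polynomials, and put $S_\gamma=2(2W-1)YH_\gamma(X)$. We have $2\varphi(t)=1+\tanh(t/2)$ and $\mathbb EH_\gamma(f+\epsilon_x)=f^\gamma/\sqrt{\gamma!}$. Therefore
$$\mathbb E_uS_\gamma=\underbrace{\mathbb E\Big[u^\top(G_1-G_0)\frac{(G_xu)^\gamma}{\sqrt{\gamma!}}\Big]}_{q_\gamma(u)}+\mathbb E\Big[\tanh\Big(\frac{u^\top G_w}2\Big)u^\top(G_1+G_0)\frac{(G_xu)^\gamma}{\sqrt{\gamma!}}\Big].\tag{2}$$
Let $p_\gamma(u)=\mathbb E_uH_\gamma(X)$. The Hermite generating function gives
$$\tau(u)=q_0(u),\qquad\tau(u,x)=\frac{q(u,x)}{p(u,x)}:=\frac{\sum_\gamma q_\gamma(u)H_\gamma(x)}{\sum_\gamma p_\gamma(u)H_\gamma(x)}.\tag{3}$$

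The second term of (2) is the confounding bias, and its parity in $u$ is opposite to that of $q_\gamma$. Two sources at $u$ and $-u$ would thus remove it. CausalRFF has $\lambda^{s,v}\ge0$, so no such pair exists, and the separation must come from analytic continuation.

Put $b=\pi/L$. Both terms of (2) are holomorphic on $\mathcal T=\mathcal T_b$, where
$$\mathcal T_{b'}=\{z\in\mathbb C^r:z^\top z=1,\ |\operatorname{Im}z|<b'\}.$$
Let $\mathcal F_\ell$ be the convex set of pairs $(T,R)$ of holomorphic functions on $\mathcal T$, real on $\mathbb S$, such that $T$ is a homogeneous polynomial of degree $\ell$ and
$$R(-z)=(-1)^{\ell+1}R(z),\qquad|T(z)|+|R(z)|\le\frac{C_0}{b-|\operatorname{Im}z|}.$$
Note that $|y^\gamma|/\sqrt{\gamma!}\le e^{|y|^2/2}$, and $|\tanh(\zeta/2)|\le C/(\pi-|\operatorname{Im}\zeta|)$ for $|\operatorname{Im}\zeta|<\pi$. So for a suitable $C_0=C_0(L,A)$, the two terms of (2) form a pair in $\mathcal F_{|\gamma|+1}$, and $(p_\gamma,0)\in\mathcal F_{|\gamma|}$.

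**The exponent.** Let $K=\overline U\cup-\overline U$. Call a function $v$ *admissible* if it is plurisubharmonic (psh) on $\mathcal T$, with $v\le0$ on $\mathcal T$ and $v\le-1$ on $K$. Let $-\omega$ be the upper semicontinuous regularization of the supremum of all admissible functions. This is the relative extremal function of $K$ (Klimek, 1991). It is psh, and the sets $\{\omega>t\}$ are open. Define
$$\boxed{\alpha=\sup\{t:\text{some connected component of }\{\omega>t\}\text{ meets both }U\text{ and }-U\}.}\tag{4}$$

**Lemma 1 (The exponent).**

*(i) $0<\alpha\le1$, and $\alpha=1$ if and only if $\overline U$ meets $-\overline U$. The exponent is nondecreasing in $U$ and nonincreasing in $L$.*

*(ii) Let $U$ be a cap of angular radius $\vartheta<\pi/2$. Let $\mathcal E$ be the interior of the ellipse with foci $\pm1$ through $i\pi/L$. For every $r$, $\alpha$ is the probability that planar Brownian motion from $0$ hits $[-1,-\cos\vartheta]\cup[\cos\vartheta,1]$ before leaving $\mathcal E$.*

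The next two lemmas show that $\alpha$ governs parity separation from both sides.

**Lemma 2 (Stability).** *For each $t\in(0,\alpha)$ there is $C$ such that, for all $\ell\ge0$ and $(T,R),(T',R')\in\mathcal F_\ell$,*
$$\sup_{\mathbb S}|T-T'|\le C^{\ell+1}\,\|(T+R)-(T'+R')\|_{C^1(\overline U)}^{\,t}.$$

For a signed measure $\nu$ on $\mathbb S$, let $\mathcal K\nu(u)=\int\tanh(Lu^\top\xi/2)\,d\nu(\xi)$.

**Lemma 3 (Confounding that imitates an effect).** *For each $t>\alpha$ and all sufficiently small $\Delta>0$, there is an odd signed measure $\nu$ with total variation $\|\nu\|\le\Delta^{-t}$ and $|\mathcal K\nu-1|\le\Delta^{1-t}$ on $\overline U$.*

### 4.2 Learning the Loadings and the Two Components

Put $h=1/\log\log N$ and $k=\lceil2\log N/\log(1/h)\rceil$. Fix a privacy level $\varepsilon_{\rm p}>0$.

**Local messages.** Each record is mapped to the vector $X$ and the list $(S_\gamma,H_\gamma(X))_{|\gamma|\le k}$. Both are set to zero if $\max(|X|,|Y|)>3\sqrt{\log N}$. Each is released by the Laplace mechanism with budget $\varepsilon_{\rm p}/2$ (Dwork et al., 2006), so the protocol is $\varepsilon_{\rm p}$-locally differentially private.

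A source splits its released records into blocks $j=0,\dots,2k+5$ of size $n'=\lfloor n/(2k+6)\rfloor$. It sends the block means $\bar X_{sj}$, and the block means $\bar S_{sj}$ of each statistic $S$ in the list. This is a single message of $O(\log^{d_x+1}N)$ numbers.

**Loadings.** Let the rows of $V$ be orthonormal eigenvectors of $m^{-1}\sum_s\bar X_{s0}\bar X_{s0}^\top$ for the eigenvalues above $h$. Their number is used as $r$. Put $\hat v_{sj}=V\bar X_{sj}$. Let $\hat Q$ minimize, over positive semidefinite $Q$,
$$\Big\|\frac1m\sum_s(\hat v_{s1}^\top Q\hat v_{s2}-1)\,\hat v_{s3}\hat v_{s4}^\top\Big\|_F.\tag{5}$$
Set $\hat u_{sj}=\hat Q^{1/2}\hat v_{sj}$.

**Fitting.** Regressing directly on these noisy loadings would leave a bias that does not shrink with $m$. We use products of independent blocks instead.

Take a maximal $h$-separated subset of $\mathbb S$. For each of its points $a$, let the rows of $\Pi_a$ be an orthonormal basis of $a^\perp$, and define
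$$I_a=\{s:|\hat u_{s0}-a|\le3h\},\qquad\psi_a(y)=h\Pi_a^\top y+(1-h^2y^\top y)^{1/2}a.$$
Let $c_{a,\mathbf j}(F)$ be the Taylor coefficients of $F\circ\psi_a$ at $0$. For $|\mathbf j|\le2k$, write the monomial $y^{\mathbf j}$ as a product of coordinates. Evaluate its $i$th factor at $\Pi_a\hat u_{s,5+i}/h$, and call the product $\hat y_{s,a}^{[\mathbf j]}$.

For each statistic $S$, the server minimizes
$$\max_{a,\ |\mathbf i|\le k}\ \Big|\frac1m\sum_{s\in I_a}\Big(\bar S_{s5}\,\hat y_{s,a}^{[\mathbf i]}-\sum_{|\mathbf j|\le k}c_{a,\mathbf j}(T+R)\,\hat y_{s,a}^{[\mathbf i+\mathbf j]}\Big)\Big|\tag{6}$$
to within $1/N$, over $(T,R)$ in the class $\mathcal F_\ell$ that corresponds to $S$. This is a convex problem. The fitted $T$ is called $\hat q_\gamma$ when $S=S_\gamma$, and $\hat p_\gamma$ when $S=H_\gamma(X)$.

### 4.3 Computing Causal Effects

Let $\hat u_s=\hat u_{s0}/|\hat u_{s0}|$. The estimates are
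$$\hat{\bar\tau}=\hat q_0\Big(\frac1m\sum_s\hat u_{s0}\Big),\qquad\hat\tau_s=\hat q_0(\hat u_s),\qquad\hat\tau_s(x)=\frac{\sum_{|\gamma|\le k}\hat q_\gamma(\hat u_s)H_\gamma(x)}{\sum_{|\gamma|\le k}\hat p_\gamma(\hat u_s)H_\gamma(x)}.$$
Each is truncated to $[-2A,2A]$, and set to zero if undefined. The procedure uses $L$ and $A$. It does not use $r$, $U$, $M$, $\eta$ or the transfer coefficients.

### 4.4 Minimax Bounds

**Theorem 1 (Upper bound).** *Under (A1)–(A5), as $N\to\infty$,*
$$\mathbb E|\hat{\bar\tau}-\bar\tau|\le N^{o(1)}\delta^\alpha,$$
*and, for every source $s$,*
$$\mathbb E|\hat\tau_s-\tau(u_s)|+\mathbb E\|\hat\tau_s(\cdot)-\tau(u_s,\cdot)\|_{u_s}\le N^{o(1)}\delta^\alpha+n^{-1/2}\log N.$$

**Theorem 2 (Lower bound).** *Let $d_x\ge r$ and fix any loadings in $\overline U$. Consider all estimators that see the pooled raw data, with risk maximized over (A1)–(A3).*

*(i) Even if the loadings are known, the minimax risks for the ATE and CATE of each source are at least $N^{-o(1)}\delta^\alpha$. For the global ATE the bound is $|\bar u|N^{-o(1)}\delta^\alpha$, where $\bar u=m^{-1}\sum_su_s$.*

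*(ii) If one loading $u_s$ is known only to lie in a fixed ball in $U$, the minimax risks for that source are also at least $cn^{-1/2}$.*

**Corollary 1.** *Suppose that (A1)–(A5) hold with $\eta=0$, and that $u^\top u'\ge0$ on $U$, so that all transfer coefficients lie in $[0,1]$. The minimax risk for the global ATE is*
$$N^{-\alpha/2+o(1)},\qquad0<\alpha<1.$$
*The rate is the same for pooled data with known loadings and for one-round locally private protocols with unknown loadings.*

The last result shows why many distinct sources are needed.

**Theorem 3 (Few distinct sources).** *Let $d_x\ge r$. Suppose that, for a unit vector $\mathbf e$, the numbers $u_s^\top\mathbf e$ are at least $c_1>0$ and take at most $J$ values. There are two laws of $G$ satisfying (A2)–(A3) under which every $P_{G,u_s}$ is the same, while every $\tau(u_s)$ differs by at least $C^{-J}$. Here $C=C(r,L,c_1)$.*

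## 5 Examples

These are consequences of the theorems; we report no experiments.

**The widest cap with nonnegative transfer.** Take $\vartheta=\pi/4$ and $L=\log9$, so that latent propensities lie in $[0.1,0.9]$. Evaluating Lemma 1(ii) numerically gives $\alpha\approx0.42$. The rate is about $N^{-0.21}$, whatever the fixed rank and the dimension of the confounder.

**Identical sources.** If all $\lambda^{s,v}=1$, Theorem 3 applies with $J=1$, and the risk stays bounded away from zero. The parameter bounds of Vo et al. are smallest in this case. For causal effects in our class, it is the dissimilarity of the sources that carries the information.

**Coarse federations.** Sources on $O(1/\rho)$ circles of latitude can fill a cap of radius below $\pi/2$ at resolution $\rho$. Theorem 3 then forces error $e^{-C/\rho}$, which rules out every polynomial rate if $\rho\log N\to\infty$. The resolution in (A4) is thus sharp up to the factor $\log\log N$.

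## 6 Conclusion

Under a low-rank adaptive kernel and (A1)–(A5), confounded sources jointly estimate effects that none of them identifies alone. The optimal exponent is (4), and it is unaffected by federation or by local privacy at a fixed level.

The argument relies on the logistic link, a shared latent law, and the use of the same loadings in all mechanisms. Departures of size $\eta$ in total variation cost $\eta^\alpha$, up to $N^{o(1)}$. The lower bounds concern all bounded mechanisms and need not hold for a fixed finite set of features. The $o(1)$ terms decay slowly, and a practical version of the estimator remains to be developed.

---

# Appendix

## A Preliminaries

Let $\beta=\operatorname{arsinh}b$. Every $z\in\mathcal T$ has the form $\mathbf p\cosh y+i\mathbf q\sinh y$, with $\mathbf p,\mathbf q$ real and orthonormal and $0\le y<\beta$. So $\mathcal T$ is bounded and connected, and it is the union of the complexified great circles $\mathbf p\cos\zeta+\mathbf q\sin\zeta$, $|\operatorname{Im}\zeta|<\beta$. Each $\mathcal T_{b'}$ is Stein, being a closed submanifold of a convex domain.

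**(F1)** *Suppose the members of a family of psh functions are nonpositive on a fixed complex neighbourhood of $u\in\mathbb S$, and at most $-t\le0$ on a fixed real neighbourhood. Then their regularized supremum is at most $-t$ at $u$.*

Choose a polydisc chart centred at $u$ in which $\mathbb S$ is the real cube. The maximum principle, applied in one variable at a time, bounds each function by $-t\prod_i\mathsf h(z_i)$. Here $\mathsf h$ is the harmonic measure of the real diameter of the disc. It is continuous and equals $1$ at $0$.

**(F2)** *$\omega=1$ on $K$, and $0<\omega\le1$ on $\mathcal T$.*

The constant $-1$ is admissible, so $\omega\le1$. By (F1), $\omega=1$ on $\pm U$. A boundary point of $\pm U$ is the endpoint of a great-circle arc in $\pm U$. The function $-\omega$ is subharmonic on the complexified circle, and a segment is non-thin at its endpoint. So $\omega=1$ at that point too. Positivity follows from the maximum principle.

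**(F3)** *Let $0<\epsilon<1$ and $b'=(1-\epsilon/2)b$. If $f$ is holomorphic on $\mathcal T$, $|f|\le1$ on $\mathcal T_{b'}$ and $|f|\le\Delta<1$ on $K$, then $|f|\le\Delta^{\omega-\epsilon}$ on $\mathcal T_{b'}$.*

On $\mathcal T_{b'}$ consider $\max\{\log|f|/\log(1/\Delta)-\epsilon,\ |\operatorname{Im}z|/b-1\}$. The second term dominates near the boundary of $\mathcal T_{b'}$. Extending by that term gives an admissible function, which is at most $-\omega$.

We also use two published theorems.

**(F4)** *A psh function on a Stein manifold is the decreasing limit of smooth psh functions* (Fornæss and Narasimhan, 1980).

**(F5)** *For $b'<b$ there is $C$ with the following property. For all smooth $\chi$ and smooth psh $\psi$ on $\mathcal T$, the equation $\bar\partial g=\bar\partial\chi$ has a solution on $\mathcal T_{b'}$ with*
$$\int_{\mathcal T_{b'}}|g|^2e^{-\psi}\le C\int_{\mathcal T_{b'}}|\bar\partial\chi|^2e^{-\psi}.$$
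This is Hörmander's estimate (Demailly, 2012, Ch. VIII, §6) with weight $\psi+|z|^2$. Functions are identified with top-degree forms through the nowhere vanishing holomorphic volume form of the quadric.

## B Proof of Lemma 1

**Part (i).** The lower semicontinuous function $\omega$ has a positive minimum on the connected set $\mathbb S$, so $\alpha>0$. Monotonicity follows from the definition. If $\overline U$ meets $-\overline U$, (F2) gives $\alpha=1$.

Otherwise, choose a real polynomial $P$ with $|P\mp1|\le1/5$ on $\pm\overline U$. Then $|P^2-1|\le1/2$ on $K$, and $|P^2-1|\le C$ on $\mathcal T$ for some $C>1$. Hence $|P^2-1|\le C^{1-\omega}2^{-\omega}$. Every path from $U$ to $-U$ contains a point with $\operatorname{Re}P=0$. There $|P^2-1|\ge1$, so $\omega\le\log C/\log(2C)<1$.

**Part (ii).** Let $\mathbf e$ be the centre of the cap, and let $\omega_1(\zeta)$ be the hitting probability from $\zeta\in\mathcal E$. This function is even, continuous and superharmonic, and it is harmonic off the two segments.

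Write $\omega_1(\zeta)=\omega_2(\zeta^2)$. Squaring maps $\mathcal E$ onto the interior of another ellipse, in which $\omega_2$ is the hitting probability of $[\cos^2\vartheta,1]$. By convexity and the minimum principle, $\omega_2(1+\kappa(w-1))\ge\omega_2(w)$ for $0<\kappa<1$. So $\omega_2$ is nondecreasing on the real axis to the left of $1$. This gives
$$\omega_1(iy)\le\omega_1(0)\le\omega_1(x)\qquad(|y|<b,\ -1\le x\le1).$$

The map $z\mapsto z^\top\mathbf e$ sends $\mathcal T$ into $\mathcal E$, so $-\omega_1(z^\top\mathbf e)$ is admissible. Every path from $U$ to $-U$ crosses $\{\operatorname{Re}z^\top\mathbf e=0\}$. Thus $\alpha\le\omega_1(0)$.

Conversely, let $v$ be admissible and let $\mathbf q\perp\mathbf e$ be a unit vector. The maximum principle gives $v(\mathbf e\cos\zeta+\mathbf q\sin\zeta)\le-\omega_1(\cos\zeta)$. Hence $v\le-\omega_1(0)$ on $\mathbb S$. By (F1), $\omega\ge\omega_1(0)$ on $\mathbb S$, so $\alpha\ge\omega_1(0)$. ∎

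## C Proof of Lemma 2

Rename the differences as $T$ and $R$, and put $D=T+R$. Since $T$ is bounded, we may assume $\|D\|_{C^1(\overline U)}\le\Delta$ with $0<\Delta<1$. We may also assume that $\mu=\sup_{\mathbb S}|T|>0$.

Let $T_1=T/\mu$. It is a trigonometric polynomial of degree at most $\ell$ on each great circle. So $T_1$ and its tangential derivatives are at most $C^{\ell+1}$ on $\mathcal T$.

We show that $D/T_1$ is nearly constant along a path on which it moves from about $0$ to about $2\mu$.

**(I) The Wronskian is small.** Choose $t'\in(t,\alpha)$. By (4), there is a connected open $\mathcal V\Subset\{\omega>t'\}$ containing points $u_+\in U$ and $u_-\in-U$. Take $\epsilon<t'-t$ so small that $\mathcal V\Subset\mathcal T_{b'}$, with $b'$ as in (F3).

The fields $\partial_{ij}=z_i\partial_j-z_j\partial_i$ span the holomorphic tangent spaces and preserve parity. Hence
$$\mathcal W_{ij}=T_1\partial_{ij}D-D\,\partial_{ij}T_1=T_1\partial_{ij}R-R\,\partial_{ij}T_1$$
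is odd. It is at most $C^{\ell+1}\Delta$ in modulus on $\overline U$, and so on all of $K$. By Cauchy's estimates it is at most $C^{\ell+1}$ on $\mathcal T_{b'}$. Now (F3) gives
$$|\mathcal W_{ij}|\le C^{\ell+1}\Delta^t\quad\text{on }\mathcal V.\tag{7}$$

**(II) The endpoints.** Apply (F1) to the functions $\log(|D|/C)/\log(1/\Delta)$ at $u_+$ and at $-u_-$. Parity gives $|D(-z)|=|D(z)-2T(z)|$. So there are neighbourhoods $\mathcal V_\pm\subset\mathcal V$ of $u_\pm$, independent of $D$ and $\ell$, with
$$|D|\le C\Delta^t\text{ on }\mathcal V_+,\qquad|D-2T|\le C\Delta^t\text{ on }\mathcal V_-.\tag{8}$$

**(III) A path on which $T_1$ is not small.** Choose coordinates so that $u_\pm$ avoid $\{z_r=-1\}$. Off this analytic set the quadric is parametrized by
$$w\mapsto\frac{(2w,\ 1-w^\top w)}{1+w^\top w}.$$
Removing the set leaves $\mathcal V$ connected. Polynomial approximation of a path in the $w$ coordinates then gives a polynomial $w(\zeta)$ whose image $\Gamma(\zeta)$ satisfies $\Gamma([0,1])\subset\mathcal V$, $\Gamma(0)=u_+$ and $\Gamma(1)\in\mathcal V_-$.

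Fix a small $\kappa\in(0,1)$. For all $|y|\le\kappa$ and real rotations $O$ with $\|O-I\|\le\kappa$, the path $x\mapsto O\Gamma(x+iy)$, $0\le x\le1$, has bounded length and runs in $\mathcal V$ from $\mathcal V_+$ to $\mathcal V_-$.

The points $Ou_+$ fill a cap. Apply Chebyshev's inequality for trigonometric polynomials on a great circle through $u_+$ and a maximizer of $|T_1|$. It gives an $O$ with $|T_1(Ou_+)|\ge C^{-\ell}$. The function
$$P(\zeta)=(1+w(\zeta)^\top w(\zeta))^\ell\,T_1(O\Gamma(\zeta))$$
is then a polynomial of degree at most $C\ell$ with $|P(0)|\ge C^{-\ell}$.

Let $\zeta=x+iy$ be as above, so $|\zeta|\le2$. A root $\zeta_j$ of $P$ with $|\zeta_j|\ge4$ satisfies $|\zeta-\zeta_j|\ge|\zeta_j|/2$. Any other root satisfies $|\zeta-\zeta_j|\ge|\zeta_j|\,|y-\operatorname{Im}\zeta_j|/4$.

A monic polynomial of degree $j$ reaches modulus $(\kappa/2)^j$ on $[-\kappa,\kappa]$. Apply this to $\prod(y-\operatorname{Im}\zeta_j)$, taken over the roots of the second kind. For some $y$ we get $|P(x+iy)|\ge C^{-\ell}$ for all $x\in[0,1]$. Thus $|T_1|\ge C^{-\ell}$ on the corresponding path.

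**(IV) Combining the results.** Since $\partial_{ij}(D/T_1)=\mathcal W_{ij}/T_1^2$, (7) shows that $D/T_1$ changes by at most $C^{\ell+1}\Delta^t$ along this path. By (8), it starts within $C^{\ell+1}\Delta^t$ of $0$ and ends within $C^{\ell+1}\Delta^t$ of $2\mu$. Therefore $\mu\le C^{\ell+1}\Delta^t$. ∎

## D Proof of Lemma 3

If $t\ge1$, take $\nu=0$. Assume $\alpha<t<1$ and put $\epsilon=(t-\alpha)/6$. Let $\beta''=(1-\epsilon)\beta$ and $b''=\sinh\beta''$, and fix $b'\in(b'',b)$.

**(I) The eigenvalues of $\mathcal K$.** Let $\mathsf w$ be the law of $u^\top\xi$ for $\xi$ uniform on $\mathbb S$. Let $P_j$ be its orthogonal polynomials, with $P_j(1)=1$. Then $|P_j|\le1$ on $[-1,1]$ and $\int P_j^2\,d\mathsf w=1/\mathsf d_j$. Here $\mathsf d_j\le C(j+1)^{r-2}$ is the dimension of the spherical harmonics of degree $j$.

By the Funk–Hecke formula, $\mathcal K$ multiplies a density of degree $j$ by $\kappa_j=\int\tanh(Lx/2)P_j(x)\,d\mathsf w$. We have
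$$\tanh(Lx/2)=\frac4L\sum_{l\ge0}\frac x{x^2+y_l^2},\qquad y_l=(2l+1)b.$$
The polynomial $(P_j(iy)-P_j(x))/(iy-x)$ is orthogonal to $P_j$. For odd $j$ this gives
$$\int\frac{xP_j(x)}{x^2+y^2}\,d\mathsf w=\frac{iy}{P_j(iy)}\int\frac{P_j(x)^2}{x^2+y^2}\,d\mathsf w.$$
The zeros of $P_j$ are real and symmetric, so the right side has the same sign for all $y>0$. Keep the term $l=0$ and use $|P_j(ib)|\le e^{j\beta}$. We obtain
$$|\kappa_j|\ge c\,e^{-j\beta}/\mathsf d_j\qquad(j\text{ odd}).\tag{9}$$

**(II) A holomorphic approximation of the sign.** By (F2), (F4) and compactness, there is a smooth psh $v\ge-\omega$ with $v<0$ on $\overline{\mathcal T_{b'}}$ and $v<-1+\epsilon$ on $K$. By (4), no component of $\{v<-\alpha-\epsilon\}$ meets both $\overline U$ and $-\overline U$.

Let $\varrho$ be a smooth function equal to $1$ below $-\alpha-2\epsilon$ and to $0$ above $-\alpha-3\epsilon/2$. Put $\chi=\pm\varrho(v)$ on the components that meet $\pm\overline U$, and $\chi=0$ elsewhere. Then $\chi$ is smooth and equals $\pm1$ near $\pm\overline U$. Also $v\ge-\alpha-2\epsilon$ on the support of $\bar\partial\chi$.

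Apply (F5) with $\psi=2v\log(1/\Delta)$. It gives $g$ such that $f=\chi-g$ is holomorphic on $\mathcal T_{b'}$ and
$$\int_{\mathcal T_{b'}}|g|^2\Delta^{2v}\le C\Delta^{-2\alpha-4\epsilon}.$$
We have $\Delta^{2v}\ge1$ on $\mathcal T_{b'}$. On a fixed neighbourhood of $K$, $g$ is holomorphic and $\Delta^{2v}\ge\Delta^{-2+2\epsilon}$. The mean value inequality yields
$$|f|\le C\Delta^{-\alpha-2\epsilon}\text{ on }\mathcal T_{b''},\qquad|f\mp1|\le C\Delta^{1-\alpha-3\epsilon}\text{ on }\pm\overline U.\tag{10}$$

**(III) Inverting $\mathcal K$.** Let $f_j(u)=\mathsf d_j\int P_j(u^\top\xi)f(\xi)\,d\xi$ be the harmonic components of $f$, where $d\xi$ is the uniform probability measure.

Average $f(u\cos\zeta+\mathbf q\sin\zeta)$ over unit vectors $\mathbf q\perp u$. The average is even, periodic and holomorphic in $|\operatorname{Im}\zeta|<\beta''$, and it obeys the first bound of (10). Its Fourier terms of order below $j$ are polynomials in $\cos\zeta$ orthogonal to $P_j$. Bounding the remaining terms gives
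$$\sup_{\mathbb S}|f_j|\le C\,\mathsf d_j\,e^{-j\beta''}\Delta^{-\alpha-2\epsilon}.\tag{11}$$

Put $J=\lceil3\beta^{-1}\log(1/\Delta)\rceil$, and let $\nu$ have density $\operatorname{Re}\sum_{j\le J,\ j\text{ odd}}f_j/\kappa_j$. By (9) and (11), for small $\Delta$,
$$\|\nu\|\le CJ^C\Delta^{-\alpha-5\epsilon}\le\Delta^{-t}.$$
By (11), $\mathcal K\nu$ differs from the odd part of $\operatorname{Re}f$ by at most $CJ^C\Delta^{3(1-\epsilon)-1}\le\Delta$. By (10), that odd part is within $C\Delta^{1-\alpha-3\epsilon}$ of $1$ on $\overline U$. The sum of the two errors is at most $\Delta^{1-t}$ for small $\Delta$. ∎

## E Proof of Theorem 1

Write $x\lessapprox y$ for $x\le N^{o(1)}y$. Our choices give
$$k=o(\log N),\qquad C^k\lessapprox1,\qquad h^k\le N^{-2},\qquad(h/k)\log N\log\log N\to\infty,$$
and $k!\ge N^4$ for large $N$.

It suffices to treat $\delta\le N^{-c}$ for each fixed $c>0$, because otherwise every loss is at most $4A\le4AN^c\delta^\alpha$. Fix $t\in(0,\alpha)$.

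**(I) The messages.** The identity $H_\gamma(x)=\mathbb E(x+i\epsilon_x)^\gamma/\sqrt{\gamma!}$ implies, for $|\gamma|\le k$ and any $\kappa\in(0,1/4]$,
$$|H_\gamma(x)|\le C\kappa^{-k/2}e^{\kappa|x|^2/2}.$$
Since $\kappa$ is arbitrary, the truncated statistics and their Laplace scales are $\lessapprox1$. With $\kappa=1/4$, the untruncated statistics have second moments $\lessapprox1$ under $P_{G,u}$. Truncation has probability at most $N^{-2}$ under that law.

By Cauchy–Schwarz and (A1), every block mean has bias $\lessapprox\delta$ and variance $\lessapprox1/n$.

The released covariates are subexponential with scale $C\sqrt{\log N}$, and $n'\ge\log^3N$. Their block means therefore have variance at most $C\log N/n'$. By Bernstein's concentration inequality, the event
$$\mathcal A_0=\Big\{\max_s|\bar X_{s0}-Mu_s|\le h^2\Big\}$$
has probability at least $1-1/N$.

We will use the following elementary bound. If $j$ independent variables have bounded means and variances at most $\sigma^2\le1$, their product has variance at most $C^j\sigma^2$.

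**(II) The loadings.** A linear or quadratic form of unit norm is bounded away from zero on some ball of fixed radius in $U$. So (A4) gives, for all symmetric $Q'$,
$$\frac1m\sum_su_su_s^\top\succeq cI,\qquad\frac1m\sum_s(u_s^\top Q'u_s)^2\ge c\|Q'\|_F^2.\tag{12}$$

Condition on block 0 and assume $\mathcal A_0$. The matrix that defines $V$ is within $Ch^2$ of $M(m^{-1}\sum_su_su_s^\top)M^\top$. Hence $V$ has exactly $r$ rows, and the singular values of $VM$ lie in $[c,C]$. Put
$$v_s=VMu_s,\qquad Q=(VMM^\top V^\top)^{-1}.$$
Then $v_s^\top Qv_s=1$, and $O=Q^{1/2}VM$ is orthogonal.

Let $\Delta_0$ be the total error of $m^{-1}\sum_s\hat v_{s1}\otimes\cdots\otimes\hat v_{s4}$ and $m^{-1}\sum_s\hat v_{s3}\otimes\hat v_{s4}$ as estimates of $m^{-1}\sum_sv_s^{\otimes4}$ and $m^{-1}\sum_sv_s^{\otimes2}$. By (I) and independence, $\mathbb E\Delta_0\lessapprox\delta$. So $\mathcal A_1=\{\Delta_0\le h^2\}$ fails with probability $\lessapprox\delta$.

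On $\mathcal A_1$, (12) shows that the linear part of the map in (5) has smallest singular value at least $c$ on symmetric matrices. The objective at $Q$ is at most $C\Delta_0$. Thus $\|\hat Q-Q\|\le C\Delta_0$, and
$$\|\hat Q^{1/2}VM-O\|\le C\Delta_0.\tag{13}$$
Rotating the loadings, $U$ and $G$ together changes no data law, target or constant. We may therefore take $O=I$.

**(III) The fit on $\overline U$.** Condition on blocks 0 to 4 and assume $\mathcal A_0\cap\mathcal A_1$. Then $|\hat u_{s0}-u_s|\le Ch^2$. So $I_a$ contains every source within $2h$ of $a$, and only sources within $4h$. For $s\in I_a$ put $y_s=\Pi_au_s/h$, so that $|y_s|\le4$ and $u_s=\psi_a(y_s)$.

Let $F^*(u)=\mathbb E_uS$. Let $\Delta$ be $\delta$ plus the sum, over all $S$, $a$ and $|\mathbf j|\le2k$, of
$$\Big|\frac1m\sum_{s\in I_a}\big(\hat y_{s,a}^{[\mathbf j]}-y_s^{\mathbf j}\big)\Big|+\Big|\frac1m\sum_{s\in I_a}\big(\bar S_{s5}\,\hat y_{s,a}^{[\mathbf j]}-F^*(u_s)y_s^{\mathbf j}\big)\Big|.$$
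Each factor of $\hat y_{s,a}^{[\mathbf j]}$ has bounded mean and, by (13), bias $\lessapprox\delta+\Delta_0$. Its variance is at most $C\log N/(n'h^2)$, which is both $\le1$ and $\lessapprox1/n$.

By (I), each product has bias $\lessapprox\delta+\Delta_0$ and variance $\lessapprox1/n$, with or without the independent factor $\bar S_{s5}$. The sources are independent, and the sum has polylogarithmically many terms. Hence
$$\mathbb E[\Delta\,\mathbf 1_{\mathcal A_0\cap\mathcal A_1}]\lessapprox\delta.\tag{14}$$

For $F=T+R$ with $(T,R)\in\mathcal F_\ell$, let $F_a$ be the degree-$k$ Taylor polynomial of $F\circ\psi_a$. This composite is holomorphic and bounded on a polydisc of radius $c/h$. Cauchy's estimates give $\|F_a\|_1\le C$, where $\|\cdot\|_1$ is the sum of the absolute coefficients. They also give
$$\|F\circ\psi_a-F_a\|_{C^1(|y|\le4)}\le(Ch)^k\lessapprox N^{-2}.\tag{15}$$
So the expression inside the modulus in (6) equals
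$$\frac1m\sum_{s\in I_a}(F^*_a-F_a)(y_s)\,y_s^{\mathbf i}+O(\Delta),$$
uniformly over the class. The true pair has objective $O(\Delta)$, and hence so does the fitted pair.

Let $D=\hat F-F^*$, where $\hat F$ is the fitted sum. Multiplying these moment bounds by the coefficients of $D_a$ and adding gives
$$\frac1m\sum_{s\in I_a}D_a(y_s)^2\le C\Delta\|D_a\|_1.\tag{16}$$

We claim that, if $a$ is within $h$ of $\overline U$, every real polynomial $P$ of degree at most $k$ satisfies
$$\|P\|_1^2\lessapprox\frac1m\sum_{s\in I_a}P(y_s)^2.\tag{17}$$

Since $U$ is Lipschitz, $\psi_a$ maps some ball of fixed radius into $U\cap\{|u-a|\le2h\}$. Rescale this ball to the unit ball, which changes $\|P\|_1$ by a factor of at most $C^k$. We have the standard bounds
$$C^{-k}\|P\|_1\le\sup_{|y|\le1/2}|P|,\qquad\sup_{|y|\le1}|P|\le\|P\|_1.$$
So the maximum modulus of $\tilde P=(1-|y|^2)^kP$ on the unit ball is at least $C^{-k}\|P\|_1$. It is attained at a point $y_0$ with $(1-|y_0|^2)^k\ge C^{-k}$, which forces $|y_0|\le1-c$.

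Bernstein's polynomial inequality on chords gives $|\nabla\tilde P(y)|\le3k(1-|y|^2)^{-1/2}\max|\tilde P|$. Hence $|P|\ge\frac12\max|\tilde P|$ on a ball of radius $c/k$ about $y_0$. By (A4), that ball holds at least $cm(h/k)^{r-1}$ sources. This proves (17).

Together, (16) and (17) give $\|D_a\|_1\lessapprox\Delta$. The cells in question cover $\overline U$, so (15) gives $\|D\|_{C^1(\overline U)}\lessapprox\Delta$. Lemma 2, with $\ell\le k+1$, now yields
$$\max_{|\gamma|\le k}\ \sup_{\mathbb S}\big(|\hat q_\gamma-q_\gamma|+|\hat p_\gamma-p_\gamma|\big)\lessapprox\Delta^t.\tag{18}$$

**(IV) The effects.** The function $\hat q_0$ is linear with bounded norm. By (13) and (18),
$$|\hat{\bar\tau}-\bar\tau|\lessapprox\Delta^t+\Delta_0+\Big|\frac1m\sum_s(\bar X_{s0}-Mu_s)\Big|.$$
The last term has expectation $\lessapprox\delta$.

For the CATE, let $\hat q(u,x)$ and $\hat p(u,x)$ be the fitted sums, and let $\hat\tau(u,x)$ be their truncated ratio. We have
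$$\sum_{|\gamma|>k}(q_\gamma^2+p_\gamma^2)\le C\sum_{j>k}A^{2j}/j!\le N^{-2}.$$
By Parseval's identity and (18), $\hat q-q$ and $\hat p-p$ have standard Gaussian $L^2$ norm $\lessapprox\Delta^t$, uniformly in $u$.

The density of $X$ relative to the standard Gaussian is $p(u,x)=\mathbb E\exp(x^\top G_xu-|G_xu|^2/2)$. Thus $p$ and $1/p$ are $\lessapprox1$ on $|x|\le3\sqrt{\log N}$, and the complement has probability at most $N^{-2}$. Considering separately whether $|\hat p-p|\le p/2$ gives
$$|\hat\tau-\tau|\le C(|\hat q-q|+|\hat p-p|)/p.$$
It follows that $\sup_{u,u'\in\mathbb S}\|\hat\tau(u,\cdot)-\tau(u,\cdot)\|_{u'}\lessapprox\Delta^t$.

Next, $\tau(u,x)$ is the mean of $u^\top(G_1-G_0)$ under the exponential tilt that defines $p$. Differentiating gives $|\nabla_u\tau(u,x)|\le C(1+|x|)$. Evaluating either effect at $\hat u_s$ instead of $u_s$ therefore adds at most
$$C|\hat u_s-u_s|\le C(|\bar X_{s0}-Mu_s|+\Delta_0).$$
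Its contribution to the risk is at most $C\sqrt{k\log N/n}+N^{o(1)}\delta$. The first of these terms is $o(n^{-1/2}\log N)$.

Finally, take expectations, using (14) and Jensen's inequality. The excluded events contribute $\lessapprox\delta$. This proves the theorem with $\delta^t$ in place of $\delta^\alpha$. Since $\delta^t\le N^{(\alpha-t)/2}\delta^\alpha$ and $t<\alpha$ was arbitrary, the proof is complete. ∎

## F Proofs of Theorems 2 and 3 and Corollary 1

**A pair of confounders.** Let $\nu$ be an odd signed measure and $\mathbf e$ a unit vector, and let $0<\theta\le1/(1+\|\nu\|)$. Let $\sigma$ be $\theta$ times the difference between the unit mass at $0$ and the image of $\nu$ under $\xi\mapsto L\xi$. Then $\sigma$ has total mass $\theta$, and
$$\int\varphi(u^\top g)\,d\sigma(g)=\tfrac\theta2\,(1-\mathcal K\nu(u)).$$

Choose a probability measure $\varpi\ge|\sigma|$ on $\{|g|\le L\}$. Under hypothesis $\pm$, draw $G_w\sim\varpi$, and then a sign $\Xi\in\{-1,1\}$ with conditional mean $\pm\frac12\frac{d\sigma}{d\varpi}(G_w)$. Put $G_1=\Xi\mathbf e$ and $G_0=0$, and let $G_x$ be a fixed isometric embedding. Then (A2)–(A3) hold, and
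$$\tau(u,x)=\tau(u)=\pm\tfrac\theta2\,u^\top\mathbf e.\tag{19}$$

A record is a function of $(W,W\Xi)$ and independent noise. The probability of $W=0$ is the same under both hypotheses. For $j\in\{-1,1\}$,
$$\mathbb P_\pm(W=1,\Xi=j)=\frac12\int\varphi(u^\top g)\,d\varpi\ \pm\ \frac{j\theta}8(1-\mathcal K\nu(u)),\tag{20}$$
and these probabilities are at least $\varphi(-L)/4$.

**Proof of Theorem 2(i).** Fix $t>\alpha$. Apply Lemma 3 with $\Delta=c\delta$ for a small constant $c$, and take $\theta=\Delta^t/2$. By (20), the two laws of any record have total variation distance at most $C\Delta$ and $\chi^2$ divergence at most $C\Delta^2$.

If $\eta\le N^{-1/2}$, the two laws of the whole sample have total variation distance at most $1/2$. If $\eta>N^{-1/2}$, then $C\Delta\le\eta$, so data drawn under one hypothesis satisfy (A1) for both.

In either case, Le Cam's two-point bound and (19) apply. Taking $\mathbf e=u_s$ gives risk at least $c\delta^t$ for source $s$. Taking $\mathbf e$ parallel to $\bar u$ gives $c|\bar u|\delta^t$ for the global ATE. Since $\delta^t\ge N^{-(t-\alpha)/2}\delta^\alpha$ and $t>\alpha$ was arbitrary, the claim follows. ∎

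**Proof of Theorem 2(ii).** Take $G_w=G_0=0$ and $G_x$ a fixed isometric embedding. Let $G_1$ be a unit vector tangent to $\mathbb S$ at the centre of the ball. Move $u_s$ from the centre by $cn^{-1/2}$ in that direction.

The effects are constant in $x$ and change by order $n^{-1/2}$. The Kullback–Leibler divergence between the samples is at most $Cc^2$. The two covariate laws share mass at least $1/2$, so the CATEs are separated in a norm dominated by both losses. Le Cam's bound applies. ∎

**Proof of Corollary 1.** Because $0\le\lambda^{s,v}\le1$,
$$|\bar u|^2=\frac1{m^2}\sum_{s,v}\lambda^{s,v}\ge\frac1{m^2}\sum_{s,v}(\lambda^{s,v})^2=\Big\|\frac1m\sum_su_su_s^\top\Big\|_F^2\ge\frac1r.$$
So Theorems 1 and 2(i) match. The set $\overline U$ contains no antipodal pair, and Lemma 1 gives $0<\alpha<1$. ∎

**Proof of Theorem 3.** Let $P$ be the polynomial of least degree that interpolates $x^{-1/2}$ at the values $(u_s^\top\mathbf e)^2\in[c_1^2,1]$. The divided differences of order $j$ are at most $c_1^{-2j-1}$ in modulus. Newton's formula gives $|P|\le C^J$ on $[0,1]$.

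The odd polynomial $f(u)=(u^\top\mathbf e)P((u^\top\mathbf e)^2)$ has degree below $2J$ and equals $1$ at every $u_s$. Its harmonic components satisfy $|f_j|\le\mathsf d_jC^J$. By (9), $f=\mathcal K\nu$ for an odd $\nu$ with $\|\nu\|\le C^J$.

Take $\theta=1/(1+\|\nu\|)$. By (20), the two hypotheses give the same law in every source. By (19), each effect differs by at least $c_1\theta\ge C^{-J}$. ∎
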